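# A Short Proof of the Covariance Estimation Rates in Time-varying Factor Models, with Corrected Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung (2019) states convergence rates for two thresholded covariance matrix estimators, one based on local principal components and the other on their projected version. We derive both sets of rates in the spectral norm from one scalar tail inequality and two elementary matrix lemmas. As in the original, the data are serially independent with exponential tails, the factors are pervasive, the error covariance matrix is sparse, and the date is interior. The threshold constant is proportional to the square root of the bandwidth, and the bounds for inverses require the rate to vanish. We add two conditions: products of errors are nondegenerate, and the loadings have Lipschitz derivatives. Counterexamples show that both theorems fail if either condition is omitted.

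## 1. Introduction

A large covariance matrix can be estimated by removing a few principal components and thresholding what remains. Jung (2019) applies this idea in a moving window, with and without observed characteristics. His Theorems 4.1 and 4.2 give rates for the error covariance matrix, its inverse, and the inverse covariance matrix of the data. The proofs are in a separate supplement, which we have not consulted. According to the article, they rely on an eight-part lemma from Su and Wang (2017) about limits of eigenvalues, a rotation matrix, and multiple sums of errors.

This paper proves the two theorems together without that machinery. The estimated factors are linear combinations of the $N$ series, with coefficient matrix of norm $O(N^{-1/2})$. This fact turns entrywise bounds on local second moments into entrywise bounds on the residual covariance matrix, whether or not the data are first projected. A short identity then handles the inverse. We need no eigenvector perturbation theorem, no limit of a rotation matrix, no uniform bound on the estimated factors, and no Woodbury expansion.

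The printed theorems are not literally correct. Section 4.3 lists the conventions needed to read them, including the norm and the size of the threshold constant. Even with these conventions, two hypotheses are missing: a lower bound on products of errors and second-order smoothness of the loadings. We add them and show that neither can be dropped. All our other assumptions follow from the original ones, and the rates are unchanged.

The estimators combine the POET method of Fan, Liao and Mincheva (2013), the local PCA of Su and Wang (2017), and the projected PCA of Fan, Liao and Wang (2016). Wang et al. (2021) study a related kernel estimator. The most streamlined analyses of POET known to us are those of Fan, Liu and Wang (2018) and Fan, Wang and Zhong (2018), both for static models. We adopt their separation of deterministic and probabilistic steps, but avoid the entrywise eigenvector bounds on which they rest. The regression representation of principal components and the matrix $H$ below appear in Bai and Ng (2020). Fan and Liao (2022) exploit a similar representation with predetermined coefficients. Our thresholding step is the standard one of Bickel and Levina (2008), Rothman et al. (2009), and Cai and Liu (2011).

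Sections 2 and 3 give the models and estimators, Section 4 the theorems, and Section 5 the counterexamples. Section 6 concludes. Appendix A contains the whole proof of the theorems, and Appendix B justifies the comparison with the original statements. Constants $0<c,C<\infty$ may change between occurrences, and "w.p.a.1" means with probability approaching one. We write $\|X\|$ for the spectral norm, $\|X\|_\infty$ for the largest absolute entry, and $\|X\|_{\rm row}$ for the largest Euclidean norm of a row. If $X$ has $N$ rows, then
$$
\|XW\|_{\rm row}\le\|X\|_{\rm row}\|W\|,\qquad
\|XW'\|_\infty\le\|X\|_{\rm row}\|W\|_{\rm row},\qquad
\|X\|_{\rm row}\le\|X\|\le\sqrt N\|X\|_{\rm row}.
$$

## 2. The Models

### 2.1. Time-varying Factor Model

We observe the $N$-vectors
$$
y_t=\Lambda_{t-1}f_t+u_t,\qquad t=1,\dots,T,
$$
where $N,T\to\infty$ and the number $R$ of factors is fixed. Row $i$ of $\Lambda_t$ is $\lambda_i(t/T)'$ for a nonrandom function $\lambda_i$ on $[0,1]$. The covariance matrices $\Sigma_{f_t}$ and $\Sigma_{u_t}$ have entries $\sigma^f_{kl}(t/T)$ and $\sigma^u_{ij}(t/T)$.

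Fix a date $r$, and abbreviate $\Lambda=\Lambda_{r-1}$, $\Sigma_f=\Sigma_{f_r}$ and $\Sigma_u=\Sigma_{u_r}=(\sigma_{ij})$. The covariance matrix of $y_r$ is
$$
\Sigma_y=\Lambda\Sigma_f\Lambda'+\Sigma_u.
$$

### 2.2. Time-varying Characteristic-based Factor Model

In this model the loadings are also functions of $d$ observed characteristics, with $d$ fixed. Evaluating $J$ basis functions at each characteristic at date $r-1$ gives an $N\times Jd$ matrix $\Phi$. Its column space approximately contains that of $\Lambda$.

### 2.3. Sparse Matrix

For a fixed $q\in[0,1)$, with the convention $0^0=0$, put
$$
m=\max_{i\le N}\sum_{j\le N}|\sigma_{ij}|^q.
$$

## 3. Estimation

For a kernel $K$ and a bandwidth $h$, let
$$
n=Th,\qquad w_t=\frac{K((t-r)/n)}{n\int_{-r/n}^{(T-r)/n}K(z)\,dz},\qquad
Y=(\sqrt{w_1}\,y_1,\dots,\sqrt{w_T}\,y_T).
$$
Each estimator is determined by an orthogonal projection $P$ and a level $\nu$.

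- **Without characteristics**, $P=I$ and
$$
\nu=\delta_{NT}=\frac1{\sqrt N}+\sqrt{\frac{\log NT}{Th}}+h^2\log T.
$$
- **With characteristics**, $P$ projects onto the column space of $\Phi$, and $\nu=\omega_{NT}=\delta_{NT}+J^{-\eta}$, with $\eta$ as in Assumption 4.6.

Let the columns of the $T\times R$ matrix $Q$ be orthonormal eigenvectors for the $R$ largest eigenvalues of $Y'PY$. Define
$$
\widehat G=PYQ,\qquad \widehat U=Y-\widehat GQ',\qquad
(\widehat\sigma_{ij})=\widehat U\widehat U',\qquad
\widehat\theta_{ij}=T\sum_t\widehat U_{it}^2\widehat U_{jt}^2-\widehat\sigma_{ij}^2.
$$
In Jung's notation, $Y^{(r)}=\sqrt T\,Y$ and $\widehat F^{(r)}=\sqrt T\,Q$, and the estimated factor covariance matrix is $I_R$. The thresholds are
$$
\tau_{ij}=C_{NT}\,\nu\,\widehat\theta_{ij}^{1/2},\qquad C_{NT}=M\sqrt h,
$$
where $M$ is a constant. The matrix $\widehat\Sigma_u$ has diagonal entries $\widehat\sigma_{ii}$ and off-diagonal entries $\operatorname{sgn}(\widehat\sigma_{ij})(|\widehat\sigma_{ij}|-\tau_{ij})_+$. Finally,
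$$
\widehat\Sigma_y=\widehat G\widehat G'+\widehat\Sigma_u.
$$

## 4. Assumptions and Asymptotic Properties

All bounds in the assumptions are uniform in their indices.

### 4.1. The Estimator without Characteristics

**Assumption 4.1** (Factors, loadings, and errors). The pairs $(f_t,u_t)$ are independent over $t$, with $\mathbb Ef_t=0$ and $\mathbb E(u_t\mid f_t)=0$. The eigenvalues of $\Sigma_{f_t}$, $\Sigma_{u_t}$ and $\Lambda_t'\Lambda_t/N$ lie in $[c,C]$, and $\|\Lambda_t\|_{\rm row}\le C$.

**Assumption 4.2** (Smoothness). The first derivatives of the $\lambda_i$, and the first two derivatives of the $\sigma^f_{kl}$ and $\sigma^u_{ij}$, are bounded by $C$.

**Assumption 4.3** (Kernel). $K$ is a symmetric density supported on $[-1,1]$ and continuously differentiable there. Also, $h\log T\to0$ and $\lfloor Th\rfloor\le r\le T-\lfloor Th\rfloor$.

**Assumption 4.4** (Tails). For some $\alpha\in(0,1]$,
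$$
\mathbb E\exp(|u_{it}/C|^\alpha)\le2,\qquad \mathbb E\exp(|f_{kt}/C|^\alpha)\le2,\qquad (\log NT)^{8/\alpha}=O(Th).
$$

**Assumption 4.5** (Added conditions).

(i) $\mathbb E|u_{it}u_{jt}|\ge c$ for $i\ne j$.

(ii) The derivatives of the $\lambda_i$ are Lipschitz with constant $C$.

Fan, Liao and Mincheva (2013) assume $\operatorname{var}(u_{it}u_{jt})\ge c$. Given the tail bounds, this implies (i), since $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$. Condition (ii) is the usual requirement for a smoothing bias of order $h^2$.

**Theorem 4.1.** *Let Assumptions 4.1–4.4 and 4.5(i) hold, and take $P=I$ and $\nu=\delta_{NT}$. For every sufficiently large fixed $M$,*
$$
\|\widehat\Sigma_u-\Sigma_u\|=O_p(m\nu^{1-q}).\tag{4.1}
$$
*If $m\nu^{1-q}\to0$, then*
$$
\|\widehat\Sigma_u^{-1}-\Sigma_u^{-1}\|=O_p(m\nu^{1-q}).\tag{4.2}
$$
*If Assumption 4.5(ii) holds as well, then*
$$
\|\widehat\Sigma_y^{-1}-\Sigma_y^{-1}\|=O_p(m\nu^{1-q}).\tag{4.3}
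$$
*Without Assumption 4.5(ii), the right side of (4.3) becomes $O_p(m\nu^{1-q}+h)$.*

### 4.2. The Estimator with Characteristics

**Assumption 4.6** (Sieve). $J\to\infty$ and $\lambda_{\min}(\Phi'\Phi)\ge cN$ w.p.a.1. For some $\eta>0$,
$$
\|(I-P)\Lambda\|_{\rm row}=O_p(J^{-\eta}),\qquad
\zeta:=\|\Phi\|_{\rm row}=O_p\big(\min\{\log T,\sqrt N\}\big).
$$

**Theorem 4.2.** *Let Assumptions 4.1–4.6 hold, let $P$ project onto the column space of $\Phi$, and take $\nu=\omega_{NT}$. For every sufficiently large fixed $M$, (4.1) holds. If $m\nu^{1-q}\to0$, so do (4.2) and (4.3). Assumption 4.5(ii) can be omitted when $h=O(T^{-\gamma})$ for some $\gamma>0$.*

Both theorems are proved in Appendix A.

### 4.3. Comparison with the Original Statements

We read Jung (2019) with the following conventions.

1. *The norm is spectral.* The original declares it to be the Frobenius norm. Its conditions $\lambda_{\min}(\Sigma_u)\ge c$ and $\|\Sigma_u\|\le C$ would then be incompatible as $N\to\infty$.
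2. *The diagonal of $\widehat\Sigma_u$ is $\widehat\sigma_{ii}$, as in POET.* The printed value $1$ cannot estimate a variance different from $1$.
3. *"Sufficiently large $C_{NT}$" means $M\sqrt h$ with $M$ large.* We show that $\widehat\theta_{ij}\asymp1/h$ for $i\ne j$. If $C_{NT}/\sqrt h\to\infty$, soft thresholding therefore moves a fixed nonzero entry by much more than $\nu$. This contradicts (4.1) when $q=0$ and $m$ is bounded.
4. *Slow growth of $m$ means $m\nu^{1-q}\to0$.* We use this only for the inverses.
5. *Serial independence refers to the pairs $(f_t,u_t)$, and the factor covariance function is positive definite on all of $[0,1]$.*

**Proposition 4.1.** *With these conventions, the hypotheses of Jung's Theorem 4.1 imply Assumptions 4.1–4.4 above. Those of his Theorem 4.2 also imply Assumption 4.6.*

Thus Assumption 4.5 is the only addition. In particular, the growth condition in Assumption 4.4 is not a new restriction.

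## 5. Counterexamples

Take $R=1$, $T$ even, $r=T/2+1$ and $h=(\log T)^{-3}$. Let $J\asymp\sqrt{\log T}$ be a power of two, let $N\asymp Th$ be a multiple of $J$, and put $\eta=12$. The characteristic is the index $i$, and $\Phi$ consists of $N/J$ stacked copies of the Sylvester–Hadamard matrix of order $J$. Its column space contains the vector $\mathbf1$ of ones and the vector $s$ with $s_i=(-1)^i$.

Let $f_t$, $\xi_t$ and $v_{it}$ be independent uniform signs, and let $\lambda_i(z)=1+s_ig(z)$. Consider two designs:

- **(a)** $g(z)=z-\tfrac12$ and $u_{it}=(1+s_i\xi_t)v_{it}/\sqrt2$.
- **(b)** $g(z)=|z-\tfrac12|^{3/2}$ and $u_{it}=v_{it}$.

In both, $\Sigma_u=I$, we take $q=0$ and $m=1$, and $\delta_{NT}\asymp\omega_{NT}\asymp(\log T)^{-5}$.

**Proposition 5.1.** *Both designs satisfy all the hypotheses of Jung's two theorems, read as in Section 4.3. For either estimator and every sufficiently large fixed $M$:*

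*(a) Design (a) satisfies Assumption 4.5(ii), but $\|\widehat\Sigma_u-\Sigma_u\|\to\infty$ in probability.*

*(b) Design (b) satisfies Assumption 4.5(i), but $\|\widehat\Sigma_y^{-1}-\Sigma_y^{-1}\|/\nu\to\infty$ in probability.*

The two propositions are proved in Appendix B.

## 6. Conclusion

Under the corrected assumptions, the rates for local PCA and local projected PCA follow from the same deterministic calculation. Probability enters through one concentration bound for local averages. The drift of the loadings and the projection onto characteristics affect the residual covariance matrix only at second order, so crude bounds on both suffice.

## Appendix A: Proof of Theorems 4.1 and 4.2

Put
$$
\ell=\log NT,\qquad \epsilon=\sqrt{\ell/n}+h^2,\qquad \rho=\epsilon+N^{-1/2},\qquad \langle x\rangle=\sum_tw_tx_t.
$$
For both estimators, $\rho\le\nu\to0$.

We use one external probability result (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). Let $0<\beta<1$, and let $X_t$ be independent and centered with $\mathbb E\exp(|X_t/C_0|^\beta)\le2$. Then, for $x\ge0$,
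$$
\Pr\Big\{|\langle X\rangle|>C_\beta C_0\Big(\big(x\textstyle\sum_tw_t^2\big)^{1/2}+x^{1/\beta}\max_tw_t\Big)\Big\}\le2e^{-x}.\tag{A.1}
$$

### A.1. Local Moments

The weights satisfy $0\le w_t\le C/n$ and vanish outside the window $|t-r|\le n$. Only the point $t=0$ of this window can be missing from the sample. A Riemann sum gives $\langle1\rangle=1+O(1/n)$, and symmetry gives $\sum_tw_t(t-r)=O(1)$. By Taylor's formula, any bounded $\psi$ with a bounded Lipschitz derivative satisfies
$$
\sum_tw_t\psi(t/T)=\psi(r/T)+O(h^2+1/n).\tag{A.2}
$$

We center the loadings at their local average:
$$
\bar\Lambda=\langle1\rangle^{-1}\sum_tw_t\Lambda_{t-1},\qquad D_t=\Lambda_{t-1}-\bar\Lambda,\qquad e_t=u_t+D_tf_t.
$$
Then $y_t=\bar\Lambda f_t+e_t$ and $\langle D\rangle=0$, and $\|D_t\|_{\rm row}\le Ch$ in the window. The bias $b=\|\bar\Lambda-\Lambda\|_{\rm row}$ is always $O(h)$. Under Assumption 4.5(ii), it is $O(\epsilon)$ by (A.2).

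**Lemma A.1.** *Under Assumptions 4.1–4.4, w.p.a.1,*
$$
\|\langle ff'\rangle-\Sigma_f\|_\infty+\|\langle ef'\rangle\|_\infty+\|\langle ee'\rangle-\Sigma_u\|_\infty\le C\epsilon,
\qquad \max_i\langle y_i^4\rangle\le C.
$$
*Under Assumption 4.5(i), also $\min_{i\ne j}\langle|e_ie_j|\rangle\ge c$ w.p.a.1.*

*Proof.* Apply (A.1), with $\beta=\alpha/4$ and $x=3\ell$, to the $O(N^2)$ scalar averages in the statement after centering them. W.p.a.1, they all lie within $C(\sqrt{\ell/n}+\ell^{4/\alpha}/n)\le C\sqrt{\ell/n}$ of their means.

For the means, $\langle D\rangle=0$ gives
$$
\mathbb E\langle ef'\rangle=\sum_tw_tD_t(\Sigma_{f_t}-\Sigma_f),
$$
whose entries are $O(h^2)$. Next, $\mathbb Ee_te_t'=\Sigma_{u_t}+D_t\Sigma_{f_t}D_t'$, and the last term has entries $O(h^2)$. The averages of $\Sigma_{f_t}$ and $\Sigma_{u_t}$ are covered by (A.2). Finally, $\mathbb Ey_{it}^4\le C$ and $\mathbb E|e_{it}e_{jt}|=\mathbb E|u_{it}u_{jt}|+O(h)$. ∎

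### A.2. Two Matrix Lemmas

Write $A=YQ$ and $Z=(I-P)A$, so that $\widehat G=A-Z$.

**Lemma A.2.** *Suppose that $Y=BF'+E$ with $F'F=I_R$, that $\|\Sigma_u\|\le C$, and that*
$$
\|B\|_{\rm row}\le C,\quad \lambda_{\min}(B'PB)\ge cN,\quad
\|EF\|_{\rm row}\le C\epsilon,\quad \|EE'-\Sigma_u\|_\infty\le C\epsilon.
$$
*If $\rho$ is small enough, then:*

*(i) $\lambda_{\min}(\widehat G'\widehat G)\ge cN$, and $Q=Y'V$ for a matrix $V$ with $\|V\|\le C/\sqrt N$;*

*(ii) $\|EQ\|_{\rm row}\le C\rho$ and $\|EQ\|\le C\sqrt N(\epsilon+1/N)$;*

*(iii) $\|AA'-BB'\|_\infty\le C\rho$;*

*(iv) $\|\widehat U\widehat U'-\Sigma_u\|_\infty\le C\rho+\|Z\|_{\rm row}^2$ and $\|\widehat U-E\|_{\rm row}\le C\sqrt\rho+\|Z\|_{\rm row}$.*

*Proof.* The hypotheses give
$$
\|EE'\|_{\rm row}\le C\sqrt N\rho,\qquad \|E\|^2\le CN(\epsilon+1/N)\le CN\rho.
$$

(i) By Weyl's inequality, the $R$th singular value of $PY$ is at least $\sqrt{cN}-\|E\|\ge\frac12\sqrt{cN}$. The matrix $\Gamma=\widehat G'\widehat G$ is diagonal, with the $R$ leading eigenvalues of $Y'PY$ on its diagonal. Since $Y'\widehat G=Q\Gamma$, we may take $V=\widehat G\Gamma^{-1}$, for which $V'V=\Gamma^{-1}$.

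(ii) Take either norm in $EQ=(EF)(B'V)+(EE')V$, using $\|B'V\|\le C$.

(iii) Put $H=F'Q$, so that $\|H\|\le1$ and $A=BH+EQ$. Because $I-FF'$ annihilates $F$,
$$
I-H'H=Q'(I-FF')Q=V'E(I-FF')E'V.
$$
As $H$ is square, $HH'$ and $H'H$ have the same eigenvalues. Hence $\|I-HH'\|\le\|V\|^2\|E\|^2\le C\rho$. Expanding $AA'=(BH+EQ)(BH+EQ)'$ and using (ii) proves the claim.

(iv) We have $\widehat U=Y(I-QQ')+ZQ'$, and therefore
$$
\widehat U\widehat U'=YY'-AA'+ZZ'=EE'+(BB'-AA')+B(EF)'+(EF)B'+ZZ'.
$$
This gives the first bound. The second follows from
$$
\widehat U-E=BF'(I-QQ')-EQQ'+ZQ'
$$
and $\|F'(I-QQ')\|^2=\|I-HH'\|$. ∎

**Lemma A.3.** *For $k=1,2$, let $\Sigma_k=L_k+\Psi_k$, with $L_k$ and $\Psi_k$ symmetric. Suppose that the eigenvalues of $\Psi_k$ lie in $[c,C]$ and that every nonzero eigenvalue of $L_k$ is at least $cN$. Then*
$$
\|\Sigma_1^{-1}-\Sigma_2^{-1}\|\le C\big(\|\Psi_1-\Psi_2\|+\|L_1-L_2\|/N\big).
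$$

*Proof.* Let $L_k^+$ be the pseudoinverse, and let $\Pi_k=L_kL_k^+$ be the projection onto the range of $L_k$. We have $\|\Sigma_k^{-1}\|\le C$, so
$$
\Sigma_k^{-1}\Pi_k=(I-\Sigma_k^{-1}\Psi_k)L_k^+
$$
has norm at most $C/N$. The difference $\Delta=L_2-L_1$ satisfies $(I-\Pi_1)\Delta(I-\Pi_2)=0$. Consequently,
$$
\Sigma_1^{-1}-\Sigma_2^{-1}=\Sigma_1^{-1}\big\{\Psi_2-\Psi_1+\Pi_1\Delta+(I-\Pi_1)\Delta\Pi_2\big\}\Sigma_2^{-1}.
$$
Each term containing $\Delta$ has a factor $\Sigma_1^{-1}\Pi_1$ or $\Pi_2\Sigma_2^{-1}$. ∎

### A.3. Proof of the Theorems

Inequalities between random quantities below hold w.p.a.1.

**Step 1: Residuals.** Put $S=\langle ff'\rangle$ and $B=\bar\Lambda S^{1/2}$. Let $F'$ and $E$ have columns $\sqrt{w_t}\,S^{-1/2}f_t$ and $\sqrt{w_t}\,e_t$. Then
$$
Y=BF'+E,\qquad F'F=I,\qquad EF=\langle ef'\rangle S^{-1/2},\qquad EE'=\langle ee'\rangle.
$$
Let $a=\|(I-P)\Lambda\|_{\rm row}$, which is $O_p(\nu)$ for both estimators. Since $\|P\bar\Lambda-\Lambda\|\le\sqrt N(a+b)=o_p(\sqrt N)$, Lemma A.1 gives all the hypotheses of Lemma A.2.

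We claim that $\|Z\|_{\rm row}^2=o_p(\nu)$. Without characteristics, $Z=0$. With characteristics,
$$
Z=(I-P)\Lambda S^{1/2}H+(I-P)\big\{(\bar\Lambda-\Lambda)S^{1/2}H+EQ\big\}.
$$
Since $\|P\|_{\rm row}^2=\max_iP_{ii}\le C\zeta^2/N$, Lemma A.2(ii) yields
$$
\|Z\|_{\rm row}\le C(a+b+\rho)+C\zeta(b+\epsilon+1/N).\tag{A.3}
$$
Here $\zeta^2\epsilon=O_p(\ell^{5/2}/\sqrt n+h^2\log^2T)=o_p(1)$ and $\zeta^2/N^2=O_p(1/N)$. This proves the claim when $b=O(\epsilon)$.

If instead $h=O(T^{-\gamma})$, note that $cJ\le\operatorname{tr}(\Phi'\Phi)/N\le\zeta^2$ forces $\nu\ge c(\log T)^{-2\eta}$. Then $b$ and $\zeta b$ are $o_p(\nu)$, and the claim follows again.

By Lemma A.2(iv),
$$
\max_{i,j}|\widehat\sigma_{ij}-\sigma_{ij}|\le C\nu,\qquad \|\widehat U-E\|_{\rm row}=o_p(1).\tag{A.4}
$$

**Step 2: Thresholds.** The columns of $\widehat U$ are $\sqrt{w_t}\,\widehat u_t$, where $\widehat u_t=(I-\widehat GV')y_t$. The rows of $\widehat G=BH+EQ-Z$ are bounded. Hence each row of $\widehat GV'$ has Euclidean norm at most $C/\sqrt N$, and so absolute sum at most $C$. Minkowski's inequality gives
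$$
\max_i\langle\widehat u_i^4\rangle\le C\max_i\langle y_i^4\rangle\le C.
$$
The window has at most $3n$ points, and $nw_t\le C$. By Cauchy–Schwarz,
$$
\tfrac13\langle|\widehat u_i\widehat u_j|\rangle^2
\le n\sum_tw_t^2\widehat u_{it}^2\widehat u_{jt}^2
=h\widehat\theta_{ij}+h\widehat\sigma_{ij}^2
\le C\langle\widehat u_i^2\widehat u_j^2\rangle\le C.\tag{A.5}
$$
The rows of $E$ and $\widehat U$ are bounded, so $\langle|\widehat u_i\widehat u_j|\rangle$ differs from $\langle|e_ie_j|\rangle$ by at most $C\|\widehat U-E\|_{\rm row}$. Lemma A.1 and (A.4) now give $c\le h\widehat\theta_{ij}\le C$ for all $i\ne j$. These constants do not depend on $M$. For $M$ large, therefore,
$$
|\widehat\sigma_{ij}-\sigma_{ij}|\le\tau_{ij}\le CM\nu\qquad(i\ne j).
$$

**Step 3: The error covariance matrix.** By the last display, each soft-thresholded entry lies between $0$ and $\sigma_{ij}$, and within $2\tau_{ij}$ of $\sigma_{ij}$. Its error is at most
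$$
\min(|\sigma_{ij}|,2\tau_{ij})\le|\sigma_{ij}|^q(2CM\nu)^{1-q}.
$$
The spectral norm of a symmetric matrix is at most its largest absolute row sum. Thus
$$
\|\widehat\Sigma_u-\Sigma_u\|\le C\nu+m(2CM\nu)^{1-q}.
$$
Since $m\ge c$ and $\nu\to0$, this proves (4.1).

**Step 4: The inverses.** If $m\nu^{1-q}\to0$, the eigenvalues of $\widehat\Sigma_u$ lie in $[c,C]$. Lemma A.3 with $L_1=L_2=0$ gives (4.2).

Put $L=\Lambda\Sigma_f\Lambda'$. Lemma A.1 gives $\|BB'-L\|_\infty\le C(\epsilon+b)$. Since $\widehat G=PA$, Lemma A.2(iii) implies
$$
\|\widehat G\widehat G'-L\|\le\|AA'-L\|+2\|(I-P)L\|\le CN(\rho+b+a).
$$
The nonzero eigenvalues of $L$ and $\widehat G\widehat G'$ are at least $cN$, by Assumption 4.1 and Lemma A.2(i). Lemma A.3 gives
$$
\|\widehat\Sigma_y^{-1}-\Sigma_y^{-1}\|=O_p(m\nu^{1-q}+b).
$$
We have $b=O(h)$ always, and $b=O(\nu)$ in each case where (4.3) is asserted. This proves both theorems. ∎

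## Appendix B: The Assumptions in Jung (2019)

Nothing in this appendix is used in Appendix A. A label such as J-A.1 refers to an assumption of the original paper.

### B.1. Proof of Proposition 4.1

Apart from the growth condition, Assumptions 4.1–4.4 follow directly from J-4.1(i)–(v), J-4.2–J-4.4 and J-A.1(i), (iii), with $\alpha=\min(\alpha_1,\alpha_2,1)$. Assumption 4.6 follows from J-4.5(v), (vi) and (xi).

For the growth condition, put $X_t=\sum_kw_kf_ku_k'u_t$, where $k$ runs over dates. Assumption J-A.1(vii) requires
$$
\sqrt{n/N}\,(X_t-\mathbb EX_t)=O_p(\sqrt{\log T}).\tag{B.1}
$$
Choose $t$ with $w_t\ge c/n$. The terms with $k\ne t$ are centered and orthogonal, with second moments at most $CNw_k^2$. They contribute $O_p(1)$ to (B.1).

By J-A.1(vi), $\|u_t\|^2-\operatorname{tr}\Sigma_{u_t}$ has $L^4$ norm $O(\sqrt N)$. The term $k=t$ therefore contributes
$$
\sqrt{n/N}\,w_t\operatorname{tr}(\Sigma_{u_t})\,\{f_t+o_p(1)\}.
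$$
The scalar coefficient is at least $c\sqrt{N/n}$, and $\Pr(\|f_t\|\ge c)\ge c$ by the Paley–Zygmund inequality. Hence $N=O(n\log T)$.

Assumption J-A.1(viii) gives $Nh\to\infty$, so $T=n/h=o(Nn)=o(n^2\log T)$. It follows that $\log NT=O(\log n)$, and every fixed power of $\log NT$ is $o(n)$. ∎

### B.2. Proof of Proposition 5.1

**The original hypotheses.** In both designs, the factors and errors are bounded and independent of each other, and both are independent over time. Moreover,
$$
f_t^2=1,\qquad \|u_t\|^2=N,\qquad \Lambda_t'\Lambda_t/N=1+g(t/T)^2.
$$
The sieve is exact, with entries $\pm1$, $\Phi'\Phi=NI$ and $\zeta^2=J$. The covariance of $u_{it}u_{jt}$ and $u_{ik}u_{lk}$ vanishes unless $k=t$ and $l=j$. These facts verify every condition except J-4.1(vii) and J-A.1(vi), (vii).

Those three conditions concern normalized sums. In (B.1), the term $k=t$ is $O(\sqrt{N/n})=O(1)$. The quantity $\|u_t\|^2-\mathbb E\|u_t\|^2$ is zero. For the remaining sums, condition on $f$ and $\xi$, and also on $u_t$ when products $u_k'u_t$ with $k\ne t$ occur. Each sum is then a linear combination of independent signs whose squared coefficients add up to at most $C$. Hoeffding's inequality gives the required fourth moments, and a union bound over pairs of dates gives the $O_p(\sqrt{\log T})$ maxima.

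**Design (a).** Symmetry gives $\bar\Lambda=\Lambda=\mathbf1$, so $a=b=0$. Also, $\rho\asymp h^2$. Step 1 and the bounds (A.5) do not use Assumption 4.5(i). By (A.3) and Lemma A.2(iv), $\|\widehat U-E\|_{\rm row}\le Ch$. Since the data are bounded, the row-sum bound of Step 2 gives $|\widehat u_{it}|\le C$.

Let $i$ be even and $j$ odd. Then $u_{it}u_{jt}=0$, so $|e_{it}e_{jt}|\le Ch$ in the window. By (A.5),
$$
h\widehat\theta_{ij}\le C\langle|\widehat u_i\widehat u_j|\rangle\le Ch,\qquad
\tau_{ij}\le CM\nu\sqrt h=o(h^2).
$$
The average of $\widehat\sigma_{ij}$ over these $N^2/4$ pairs is
$$
N^{-2}\big(\|\mathbf1'\widehat U\|^2-\|s'\widehat U\|^2\big).
$$

The identity $Y'\widehat G=Q\Gamma$ implies $\widehat G'\widehat U=0$. Here $\widehat G=S^{1/2}H\mathbf1+PEQ$, where the scalars $S$ and $H^2$ tend to $1$. Therefore
$$
\|\mathbf1'\widehat U\|\le C\|EQ\|\,\|\widehat U\|\le CNh^2.
$$
Since $Ps=s$ and $s'B=0$, we have $s'\widehat U=s'E-s'EQQ'$. The entries of $s'E/N$ are $\sqrt{w_t}\{(t-r)f_t/T+s'u_t/N\}$. Hence
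$$
\|s'\widehat U\|/N\ge ch-O_p(N^{-1/2})-Ch^2.
$$
The average is thus at most $-ch^2$ w.p.a.1, and thresholding changes it by $o(h^2)$. Testing $\widehat\Sigma_u-I$ against the normalized indicators of the even and odd indices gives
$$
\|\widehat\Sigma_u-I\|\ge cNh^2\to\infty.
$$

**Design (b).** Now $\Lambda=\mathbf1$ and $\bar\Lambda=\mathbf1+bs$ with $b\asymp h^{3/2}$. Run Appendix A.3 with $\bar\Lambda$ in the role of $\Lambda$. Since $P\bar\Lambda=\bar\Lambda$, both the sieve error and the loading bias vanish, and we obtain
$$
\|\widehat\Sigma_y^{-1}-(I+\bar\Lambda\bar\Lambda')^{-1}\|=O_p(\nu).
$$
For a vector $x$, we have $(I+xx')^{-1}=I-xx'/(1+\|x\|^2)$. Up to $O(1/N)$, the distance from $(I+\bar\Lambda\bar\Lambda')^{-1}$ to $\Sigma_y^{-1}$ is therefore the sine of the angle between $\mathbf1+bs$ and $\mathbf1$. This sine is $b/\sqrt{1+b^2}\asymp(\log T)^{-9/2}$, whereas $\nu\asymp(\log T)^{-5}$. ∎
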